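\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Proof for Fair PCA: Bisect, Then Rotate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Samadi, Tantipongpipat, Morgenstern, Singh and Vempala showed that the optimal
value of Fair PCA for two populations can be reached in polynomial time with
one extra dimension. We give a short proof of their theorem from the spectral
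theorem and the intermediate value theorem. A binary search on the weight of
one population, followed by a rotation between two ordinary PCA solutions,
gives a projection with no extra dimension, equal losses and relative error
$\epsilon$ after $\log_2(1/\epsilon)+O(1)$ calls to PCA. One extra dimension
then removes the error entirely. The proof uses no semidefinite or linear
programming, no convexity or minimax theorem, and no assumption on eigenvalue
gaps.
\end{abstract}

\section{Introduction}

When a data set contains two populations, principal component analysis (PCA)
may represent one of them much better than the other. \citet{samadi} proposed
to charge each population for the reconstruction error it suffers beyond that
of its own best $d$-dimensional subspace, and to minimize the larger of the two
average charges. They called the charge the \emph{loss} and the problem
\emph{Fair PCA}.

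The problem is not convex. Their main result (Theorem~5.1 there) nevertheless
gives a polynomial-time algorithm whose output is either an optimal solution of
rank $d$, or a matrix of rank $d+1$ whose two average losses are equal and do
not exceed the rank-$d$ optimum. The algorithm solves a semidefinite program
(SDP) and rounds the solution through an extreme point of a linear program.
Since the SDP is solved numerically, the guarantee holds up to an additive
error $\epsilon$, with running time proportional to $\log(1/\epsilon)$.

There is a more naive approach. Run ordinary PCA with weight $1$ on the first
population and weight $t$ on the second, and search for the value of $t$ at
which the advantage changes sides. The obstacle is that the PCA subspace can
jump at exactly that value. Our proof rests on the observation that the jump
is harmless: one can turn the subspace on one side into the subspace on the
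other, staying nearly optimal for the weighted problem, and stop when the
losses agree.

\paragraph{Summary of our results}
Theorem~\ref{thm:main} proves the theorem of \citet{samadi} under their
convention on accuracy, in the stronger form with rank $d$ and equal losses.
Its proof consists of one lemma about a pair of subspaces
(Lemma~\ref{lem:rotate}) and one chain of inequalities. This is the part to be
compared with earlier proofs. Theorem~\ref{thm:exact} is a short supplement
that gives their statement literally, with no error term. Both algorithms apply
one linear map to all of the data. Like Algorithm~1 of \citet{samadi}, they
work over the reals and take square roots, eigendecompositions and singular
value decompositions (SVDs) as basic operations.

\section{Related work}

Two later proofs are closest to ours, and both already show that rank $d$
suffices. The first is due to \citet{tanti}. They solve the same SDP and then
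perturb its solution repeatedly, along directions found by a dimension count,
until no fractional eigenvalue is left. The second is due to \citet{shen}, who
reduce the problem to maximizing a concave function of one weight. Their
reduction quotes the convexity of the joint numerical range of two symmetric
matrices, applies a minimax theorem, and treats two-dimensional data
separately. Here Lemma~\ref{lem:rotate} replaces the SDP solver and the
rounding in the first proof, and the convexity and minimax theorems in the
second.

Reweighting the populations is a familiar idea. \citet[Appendix~A]{samadi} use
weighted PCA inside a multiplicative weights method, with $O(1/\epsilon^2)$
calls. \citet{pelegrina} search over one weight for a different fairness
objective, and \citet{matakos} do so for the present objective with $d=1$.
\citet{xu} recover a regularized Fair PCA solution from a weighted PCA under an
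eigengap assumption, and point out that recovery can fail without it.

Our tools are also classical. Searching for a Lagrange multiplier and then
moving between two solutions is a standard pattern in combinatorial
optimization \citep{ravi}. The paired bases in Lemma~\ref{lem:rotate} are
Jordan's principal vectors, computed as in \citet{bjorck}. They also appear in
the proof of Berger's theorem on the $k$-numerical range in \citet{halmos}. The
idea that a subspace can be rotated toward the PCA subspace without increasing
its error occurs in the proof of Lemma~4.8 of \citet{samadi}, where it serves
to rule out spurious local minima. Our contribution is to give this rotation a
short closed-form analysis and to show that, together with binary search, it
proves the algorithmic theorem. We assume none of the results above.

\section{Notation and vanilla PCA}

The data points are the rows of $M\in\R^{m\times n}$. They are split into two
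nonempty populations, with matrices $A$ and $B$ and sizes $|A|$ and $|B|$. The
target dimension satisfies $1\le d<n$. We write
$\langle X,Y\rangle=\Tr(X^TY)$, and $\|\cdot\|_F$ is the associated norm. The
set of orthogonal projections of $\R^n$ of rank $k$ is $\cP_k$. Algorithms
store a projection together with an orthonormal basis of its range.

\subsection{PCA}

Let $H$ be symmetric, with orthonormal eigenvectors $h_1,\dots,h_n$ and
eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. We call $\sum_{i\le k}h_ih_i^T$ a
\emph{top-$k$ projection} of $H$. Ties may be broken arbitrarily throughout.
All we need about PCA is its variational property \citep{fan}, whose proof is
recalled in Appendix~\ref{app:proofs}.

\begin{fact}\label{fact:pca}
Every top-$k$ projection of $H$ maximizes $\langle H,P\rangle$ over
$P\in\cP_k$.
\end{fact}

\section{Fair PCA}

An example shows what a search over weights misses. Let $d=1$, let $A$ be the
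single point $(1,0)$, and let $B$ be the single point $(0,1)$. With unequal
weights, PCA returns a coordinate axis, and one population has error $1$. With
equal weights, it may still return an axis. The fair answer is a diagonal, with
error $1/2$ for each, and we meet it by turning one axis into the other. We now
define the problem and extend this rotation to any dimension.

\begin{definition}[Loss]
Let $\widehat Y$ be a best approximation of $Y$ of rank at most $d$ in the norm
$\|\cdot\|_F$. For $Z$ of the same size as $Y$, set
$\loss(Y,Z)=\|Y-Z\|_F^2-\|Y-\widehat Y\|_F^2$.
\end{definition}

\begin{definition}[Fair PCA]
Writing $U_A$ and $U_B$ for the rows of $U$ that belong to the two populations,
the Fair PCA problem is
\[
\OPT=\min_{U\in\R^{m\times n},\ \rank U\le d}\
\max\left\{\frac{\loss(A,U_A)}{|A|},\ \frac{\loss(B,U_B)}{|B|}\right\}.
\]
\end{definition}

For an $n\times n$ matrix $L$, denote the two average losses of $U=ML$ by
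\[
a(L)=\loss(A,AL)/|A|,\qquad b(L)=\loss(B,BL)/|B|.
\]
Put $S=A^TA/|A|$ and $T=B^TB/|B|$, and let $\alpha$ and $\beta$ be the maxima
of $\langle S,\cdot\rangle$ and $\langle T,\cdot\rangle$ over $\cP_d$. The
first lemma is the usual passage to projections; its routine proof is in
Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:proj}
Every orthogonal projection $P$ satisfies $a(P)=\alpha-\langle S,P\rangle$ and
$b(P)=\beta-\langle T,P\rangle$. In particular $a,b\ge0$ on $\cP_d$. Moreover,
$\OPT=\min_{P\in\cP_d}\max\{a(P),b(P)\}$.
\end{lemma}

The second lemma carries the argument.

\begin{lemma}[Rotation]\label{lem:rotate}
Let $P$ be a top-$k$ projection of a symmetric matrix $H$, let $Q\in\cP_k$, and
let $f$ be an affine function with $f(P)\le0\le f(Q)$. With one SVD and one
quadratic equation we can find $R\in\cP_k$ such that $f(R)=0$ and
$\langle H,R\rangle\ge\langle H,Q\rangle$.
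\end{lemma}

\begin{proof}
Let the columns of $X$ and $Y$ be orthonormal bases of the ranges of $P$ and
$Q$, and take an SVD $X^TY=E\Sigma F^T$. The columns $u_i$ of $XE$ and $v_i$ of
$YF$ are again orthonormal bases, with $u_i^Tv_j=0$ for $i\ne j$ and
$u_i^Tv_i\ge0$. For $s_1,\dots,s_k\in[0,1]$ set
\[
x_i=(1-s_i)u_i+s_iv_i,\qquad R=\sum_{i=1}^k\frac{x_ix_i^T}{\|x_i\|^2}.
\]
The $x_i$ are pairwise orthogonal and $\|x_i\|^2\ge(1-s_i)^2+s_i^2>0$, so
$R\in\cP_k$. Raising the $s_i$ from $0$ to $1$, one after another, moves $R$
continuously from $P$ to $Q$. Some stage $i$ begins with $f(R)\le0$ and ends
with $f(R)\ge0$. Stop in that stage when $f(R)=0$. After multiplication by
$\|x_i\|^2$, this is an equation of degree at most two in $s_i$.

For the inequality, fix any $i$ and drop the subscript. Let $w=v-Pv$ and
$G=(u^THu)I-H$. Since $u$ is a combination of the top $k$ eigenvectors of $H$
and $w$ is a combination of the others,
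\[
u^TGu=0,\qquad u^TGw=0,\qquad w^TGw\ge0.
\]
By the choice of bases, $Pv$ is a multiple of $u$. Hence so are $v-w$ and
$x-sw$, and
\[
x^TGx=s^2\,w^TGw\le\|x\|^2\,w^TGw=\|x\|^2\,v^TGv.
\]
This says that $x^THx/\|x\|^2\ge v^THv$. Summing over $i$ gives
$\langle H,R\rangle\ge\langle H,Q\rangle$.
\end{proof}

\section{Algorithm and analysis}

The algorithm first finds two nearby weights whose PCA solutions favor opposite
populations, and then rotates between these solutions.

\begin{theorem}\label{thm:main}
For $0<\epsilon<1$, Algorithm~\ref{alg:fair} runs in time polynomial in $m$,
$n$ and $\log(1/\epsilon)$ and returns $R\in\cP_d$ with
\[
a(R)=b(R)\le(1+\epsilon)\,\OPT.
\]
\end{theorem}

\begin{algorithm}[ht]
\caption{Fair PCA by bisection and rotation}\label{alg:fair}
\DontPrintSemicolon
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\Input{$A$, $B$, $d<n$, $\epsilon\in(0,1)$}
\Output{$R\in\cP_d$, giving the approximation $U=MR$}
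Let $t'=1$ and let $Q$ be a top-$d$ projection of $S+T$. Name the populations
so that $a(Q)\ge b(Q)$.\;
Let $t=0$ and let $P$ be a top-$d$ projection of $S$.\;
\While{$t'-t>\epsilon$}{
  Let $\tau=(t+t')/2$ and let $W$ be a top-$d$ projection of $S+\tau T$.\;
  If $a(W)\le b(W)$, set $(t,P)=(\tau,W)$. Otherwise set $(t',Q)=(\tau,W)$.\;
}
\Return the projection $R$ of Lemma~\ref{lem:rotate} for $P$, $Q$, $H=S+tT$ and
$f=a-b$.\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Initially $a(P)=0\le b(P)$ and $a(Q)\ge b(Q)$. The loop preserves
$a(P)\le b(P)$ and $a(Q)\ge b(Q)$, and $a-b$ is affine on projections, so
Lemma~\ref{lem:rotate} applies. Let $z=a(R)=b(R)$, and let $P^*\in\cP_d$ attain
$\OPT$. Then
\begin{align*}
(1+t)z=a(R)+t\,b(R)
 &\le a(Q)+t\,b(Q)      &&\text{by Lemma~\ref{lem:rotate},}\\
 &\le a(Q)+t'\,b(Q)     &&\text{since $b(Q)\ge0$,}\\
 &\le a(P^*)+t'\,b(P^*) &&\text{by Fact~\ref{fact:pca} for $S+t'T$,}\\
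 &\le(1+t')\,\OPT.
\end{align*}
Finally, $1+t'\le1+t+\epsilon\le(1+t)(1+\epsilon)$. The loop runs
$\lceil\log_2(1/\epsilon)\rceil$ times.
\end{proof}

Since $\OPT\le\max\{\alpha,\beta\}$, rescaling $\epsilon$ turns the relative
error into an additive one. This completes the proof of the theorem of
\citet{samadi} to the accuracy that an SDP solver provides. Since $\cP_d$ is
compact, letting $\epsilon\to0$ also shows that an exactly optimal projection
with equal losses exists.

We have not yet used the extra dimension. It can pay for the error $\epsilon$,
which gives the theorem exactly as it is worded.

\begin{theorem}\label{thm:exact}
In polynomial time we can find a matrix $L$ of rank at most $d+1$ with
$a(L)=b(L)\le\OPT$. Thus $U=ML$ either has rank at most $d$ and is optimal for
Fair PCA, or has rank $d+1$ and equal average losses that do not exceed the
rank-$d$ optimum.
\end{theorem}

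\begin{proof}
Take $R$ from Theorem~\ref{thm:main} with $\epsilon=1/(2m)$, and let $z$ be its
common loss. If $z=0$, return $R$. Otherwise, as $\|A-AR\|_F^2\ge|A|z$, some
row of $A-AR$ has squared length at least $z$, and so does some row of $B-BR$.
Choose unit vectors $p,q$ parallel to these rows, with signs such that
$p^Tq\ge0$, and let $y=(p+q)/\|p+q\|$. Then $Ry=0$ and
$(p^Ty)^2=(q^Ty)^2\ge1/2$. So $\|Ay\|^2$ and $\|By\|^2$ are at least $z/2$, and
$y^TSy$ and $y^TTy$ are at least $\epsilon z$. The projection
$Q=R+yy^T\in\cP_{d+1}$ therefore satisfies
\[
\max\{a(Q),b(Q)\}\le(1-\epsilon)z\le(1-\epsilon^2)\,\OPT\le\OPT.
\]
It remains to make the losses equal again. Rename the populations so that
$a(Q)\ge b(Q)$. Let $P_0$ be a top-$d$ projection of $S$, let $h$ be the next
eigenvector, and put $P_c=P_0+c\,hh^T$.

\emph{Case 1: $a(P_1)\le b(P_1)$.} Lemma~\ref{lem:rotate} for $P_1$, $Q$, $H=S$
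and $f=a-b$ gives $L\in\cP_{d+1}$ with $b(L)=a(L)\le a(Q)\le\OPT$.

\emph{Case 2: $a(P_1)>b(P_1)$.} Since $a(P_0)=0\le b(P_0)$, the quadratic
equation $a(P_c)=b(P_c)$ has a root $c\in[0,1]$. For $L=P_c$ we get
$b(L)=a(L)=-(2c-c^2)\,h^TSh\le0\le\OPT$.
\end{proof}

\paragraph{Runtime}
Algorithm~\ref{alg:fair} diagonalizes $S$, $T$, $S+T$ and one matrix per
iteration, for a total of $\lceil\log_2(1/\epsilon)\rceil+3$
eigendecompositions. It also uses one $d\times d$ SVD. At the usual charge of
$O(n^3)$ per decomposition, its cost is $O(mn^2+n^3\log(2/\epsilon))$, where
the first term pays for forming $S$, $T$ and $MR$. For comparison,
\citet{samadi} quote $O(n^{6.5}\log(1/\epsilon))$ for the SDP and
$O(n^3/\epsilon^2)$ for multiplicative weights. The cost of
Theorem~\ref{thm:exact} is $O(mn^2+n^3\log m)$, whatever the entries of the
data.

\section{Future work}

Our argument is specific to two populations, because it searches over a single
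weight. It does not reprove the separate extension of \citet{samadi} to $k$
populations with $k-1$ extra dimensions, or the $O(\sqrt k)$ bound of
\citet{tanti}. Do those results have equally elementary proofs? We have also
counted operations over the reals. Since no step depends on an eigenvalue gap,
it would be natural to analyze Algorithm~\ref{alg:fair} in floating point.

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Fact~\ref{fact:pca}]
For $P\in\cP_k$, the numbers $c_i=h_i^TPh_i$ lie in $[0,1]$ and sum to $k$.
Hence $\langle H,P\rangle=\sum_i\lambda_ic_i\le\lambda_1+\dots+\lambda_k$, and
a top-$k$ projection gives equality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
Given an approximation of rank at most $d$, choose $P\in\cP_d$ whose range
contains its rows. The point of that range nearest to a data point is its
projection, so replacing every row by the projected data point increases no
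row's error. Thus, in defining $\OPT$, $\widehat A$ and $\widehat B$, it is
enough to consider $MP$, $AP$ and $BP$ with $P$ in the compact set $\cP_d$.
This gives the formula for $\OPT$. By Pythagoras,
$\|A-AP\|_F^2/|A|=\Tr S-\langle S,P\rangle$ for every orthogonal projection
$P$. Therefore $\|A-\widehat A\|_F^2/|A|=\Tr S-\alpha$, and subtracting gives
$a(P)=\alpha-\langle S,P\rangle$. The same computation applies to $B$.
\end{proof}

\end{document}
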